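\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Sl{\underline{S}}
\def\eps{\varepsilon}
\def\qed{\hfill \ensuremath{\Box}}

\begin{document}

\title{Minimal-time bioremediation of two compartments in series:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the model of Gajardo, Ram\'{\i}rez, Rapaport and Harmand in which a bioreactor at quasi-steady state cleans a water resource made of two compartments in series. The growth function is smooth, increasing and concave, and the returned water may not be more polluted than the compartment that receives it. Their main theorem states that the time-optimal flow rate ends with a constant phase and, unless it is constant throughout, increases just before that phase. We prove it without the Maximum Principle. With the pumped volume as independent variable the dynamics is linear, and one variation gives a formula from which the shape of the whole control can be read. We also prove existence and uniqueness of the optimal control, and correct the description of the set on which the constant control is optimal.
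\end{abstract}

\section{Introduction}

A polluted lake can be treated by circulating its water through a small bioreactor. A large flow rate renews the water quickly but cleans it poorly, and a small one does the opposite. Gajardo, Ram\'{\i}rez, Rapaport and Harmand \cite{GRRH} posed this compromise as a minimal-time problem. For a perfectly mixed lake, the optimal flow rate decreases with time. Their main theorem \cite[Proposition 4]{GRRH} shows that two compartments in series behave differently: the optimal trajectory enters a set on which the flow rate is frozen, and the flow rate increases on the approach to this set. It is completed by a uniqueness statement and by a formula for the set \cite[Propositions 5 and 6]{GRRH}. (All our references to that paper are to its arXiv version.)

Later works have dealt with a dead zone \cite{dead}, with two patches that each have a pump \cite{patches}, and with a controlled recirculation \cite{recirc}; see also the review \cite{review}. For the series model we know of no proof other than the original one. It applies the Maximum Principle, forms the ratio of the two adjoint variables, and follows two further functions of this ratio and of the state near the final time.

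The present proof differs on the following points.
\begin{itemize}
\item[-] We measure the progress of the treatment by the volume pumped. This device is classical for vessels with variable flow (see Niemi \cite{Niemi}). Here it gives linear dynamics and a convex cost.
\item[-] A direct variation shows that a decreasing function of the optimal control is the maximum of two terms. One of them is monotone and the other has a single peak. This gives the main theorem, and also the behavior of the control on the rest of the time interval.
\item[-] The same formula gives uniqueness, by a comparison of backward extremals whose idea comes from \cite{GRRH}, and the set where the flow rate is frozen. The expression for this set in \cite[Proposition 6]{GRRH} is not correct (see Remark \ref{rem:error}), and we prove a corrected one.
\end{itemize}

We recall the model. The reactor, of volume $V_r$, draws water from a compartment of volume $V_1$ and returns it to a compartment of volume $V_2$, which feeds the first one. At quasi-steady state, the flow rate $Q$ and the outlet concentration $S_r$ are related by $Q=V_r\mu(S_r)$, where $\mu$ is the growth function. With $\alpha_i=V_r/V_i$, the concentrations in the compartments obey
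\begin{equation}\label{model}
\dot S_1=\alpha_1\mu(S_r)(S_2-S_1),\qquad
\dot S_2=\alpha_2\mu(S_r)(S_r-S_2).
\end{equation}

\noindent{\bf Assumption A1.} The function $\mu$ is strictly increasing and concave on $\R_+$, of class $C^2$, and $\mu(0)=0$.

\medskip

Smoothness is implicit in \cite{GRRH}, whose proofs involve $\mu''$. We need more than $C^1$ only in Proposition \ref{prop:unique} and Remark \ref{rem:nonmono}.

\medskip

\noindent{\bf Problem:} Let $\Sl>0$, $\mathcal D=\{S_1\ge S_2>0\}$ and $\mathcal T=\mathcal D\cap\{S_1\le \Sl\}$. Starting in $\mathcal D\setminus\mathcal T$, reach $\mathcal T$ in minimal time with a measurable control such that $0<S_r\le S_2$. Controls that agree almost everywhere are identified. The choice $S_r=S_2$ keeps $S_2$ and $Q$ constant. We call it the {\em frozen} control, and denote by $\mathcal I$ the set of states in $\mathcal D\setminus\mathcal T$ from which it is optimal. Section 2 sets up the change of variable, Section 3 describes the optimal policy, and Section 4 discusses the results.

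\section{The pumped volume as independent variable}

Let $\tau=\int_0^t\mu(S_r)\,dt$ be the pumped volume, in units of $V_r$. Write $x,y,u$ for $S_1,S_2,S_r$ as functions of $\tau$, and put
\[
g=\frac1\mu,\qquad h=-g'=\frac{\mu'}{\mu^2}\ .
\]
By Assumption A1, $h$ decreases strictly from $+\infty$ to $0$ on $(0,+\infty)$. In particular $g$ is decreasing and convex. The dynamics and the treatment time become
\begin{equation}\label{lin}
x'=\alpha_1(y-x),\qquad y'=\alpha_2(u-y),\qquad 0<u\le y,\qquad T=\int_0^\theta g(u)\,d\tau ,
\end{equation}
where $\theta$ is the first $\tau$ at which $x=\Sl$. One returns to \eqref{model} by $t=\int_0^\tau g(u)$, and $Q$ varies in the same direction as $u$.

Denote by $(x_0,y_0)$ the initial state. The function $y$ is positive and non-increasing, and
\begin{equation}\label{mean}
x(\tau)=x_0e^{-\alpha_1\tau}+\alpha_1\int_0^\tau e^{\alpha_1(r-\tau)}y(r)\,dr
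\end{equation}
is a weighted mean of $x_0$ and of the past values of $y$. Hence $x\ge y$, and $x$ is non-increasing. Since $x_0>\Sl=x(\theta)$, the {\em final value} $s=y(\theta)$ lies in $(0,\Sl)$.

The existence of an optimal control, taken for granted in \cite{GRRH}, now follows from Tonelli's direct method.

\begin{lemma}\label{lem:exist}
Under Assumption A1, there is an optimal control from every state in $\mathcal D\setminus\mathcal T$.
\end{lemma}

{\em Proof.}
The constant control $u=\frac12\min(y_0,\Sl)$ reaches the target. Along a minimizing sequence, $\theta_n\le\mu(y_0)T_n$ is bounded. Extend the $u_n$ to a common interval by freezing them, and extract a subsequence such that $\theta_n\to\theta$ and $u_n\to u$ weakly in $L^2$. As the dynamics is linear, the states converge uniformly, so that $0\le u\le y$ and $x(\theta)=\Sl$. Set $g=+\infty$ on $(-\infty,0]$. For $\theta'<\theta$, the functional $\int_0^{\theta'}g(u)$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is therefore weakly lower semicontinuous. Letting $\theta'\to\theta$ gives $\int_0^\theta g(u)\le\lim T_n$. Thus $u>0$ almost everywhere, and $u$ is optimal.\qed

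\section{Characterization of the optimal policy}

To a control that reaches the target we attach the functions
\begin{equation}\label{def:p}
\ell(\tau)=\frac{g(s)}{\Sl-s}\,e^{\alpha_1(\tau-\theta)},\qquad
p(\tau)=\alpha_2\int_\tau^\theta\big(\ell-h(u)\big).
\end{equation}

\begin{lemma}\label{lem:max}
Under Assumption A1, an optimal control is bounded away from $0$ and satisfies
\begin{equation}\label{max}
h(u)=\max\{h(y),\,p\}\qquad\mbox{on }[0,\theta].
\end{equation}
\end{lemma}

{\em Proof.}
Freeze the control after $\theta$. Take a bounded measurable function $\xi\le y-u$ that vanishes after $\theta$, and put
\[
\eta(\tau)=\alpha_2\int_0^\tau\xi,\qquad y_\eps=y+\eps\eta,\qquad u_\eps=u+\eps(\xi+\eta)\qquad(0<\eps\le1).
\]
Then $y_\eps'=\alpha_2(u_\eps-y_\eps)$ and $u_\eps\le y_\eps$, with equality after $\theta$. Moreover $u_\eps>0$ for small $\eps$ if (a) $\xi\ge0$, or (b) $u$ is bounded away from $0$. Assume (a) or (b). Since $x'(\theta)=-\alpha_1(\Sl-s)\neq0$, formula \eqref{mean} and the implicit function theorem show that the perturbed $x$ equals $\Sl$ at a point $\theta_\eps$ such that
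\[
g(s)(\theta_\eps-\theta)=\eps\int_0^\theta\ell\eta+o(\eps).
\]
We have $g(u_\eps)\ge g(y_\eps)$, with equality after $\theta$. So, whatever the sign of $\theta_\eps-\theta$, optimality gives
\[
\int_0^\theta\big(g(u)-g(u_\eps)\big)\le\int_\theta^{\theta_\eps}g(u_\eps)\le\int_\theta^{\theta_\eps}g(y_\eps)=\eps\int_0^\theta\ell\eta+o(\eps).
\]
Divide by $\eps$ and let $\eps\to0$, using Fatou's lemma in case (a) and dominated convergence in case (b):
\begin{equation}\label{var}
\int_0^\theta h(u)(\xi+\eta)\le\int_0^\theta\ell\eta .
\end{equation}

For $0\le\xi\le y-u$ this implies $\int h(u)\xi\le C\int\xi$, with $C=\alpha_2\int_0^\theta\ell$. Hence $h(u)\le C$ almost everywhere on $\{u<y\}$, while $u=y\ge s$ elsewhere. So (b) holds, and \eqref{var} is valid for every $\xi$. By Fubini's theorem it reads $\int_0^\theta(h(u)-p)\,\xi\le0$. Taking arbitrary $\xi\le0$ gives $h(u)\ge p$, and $\xi=y-u$ then gives $h(u)=p$ where $u<y$. Since $h(u)\ge h(y)$, with equality where $u=y$, we obtain \eqref{max}.\qed

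\medskip

We call {\em extremal} any admissible control that reaches the target and satisfies the conclusion of Lemma \ref{lem:max}. By \eqref{max}, it is continuous. We can now prove the main result.

\begin{proposition}\label{prop:main}
Under Assumption A1, consider an optimal control, or more generally an extremal, from a state in $\mathcal D\setminus\mathcal T$. Either it is frozen throughout, or there are times $0\le t_1<t_2<T$ such that $Q$ is non-increasing on $[0,t_1]$, strictly increasing on $[t_1,t_2]$, and equal to the constant $V_r\mu(S_2(t_2))$ on $[t_2,T]$.
\end{proposition}

{\em Proof.}
Since $p(\theta)=0<h(s)$, formula \eqref{max} gives $u=y=s$ near $\theta$.

The function $h(y)$ is non-decreasing. An interval on which $p'<0$ therefore splits into a first part, where $h(u)=p$ decreases strictly, and a second part, where $u=y$ is constant (either part may be empty). On such an interval $p'=\alpha_2(h(u)-\ell)$ decreases, because $\ell$ increases. Thus $p'$, once negative, stays negative: there is $\tau_1\in[0,\theta]$ such that $p'\ge0$ on $[0,\tau_1)$ and $p'<0$ on $(\tau_1,\theta]$.

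On $[0,\tau_1]$, $h(u)$ is the maximum of two non-decreasing functions, so $u$ is non-increasing. By the splitting above, $u$ then increases strictly on some $[\tau_1,\tau_2]$ and is frozen on $[\tau_2,\theta]$. If $\tau_1<\tau_2$ we have the second alternative, with $\tau_2<\theta$ because $u$ is constant near $\theta$. If $\tau_1=\tau_2$, then $u\ge s$ everywhere. By \eqref{lin}, $0=y(\theta)-s\ge(y_0-s)e^{-\alpha_2\theta}$, so $y$ is constant and the control is frozen throughout.\qed

\medskip

We set $t_2=0$ in the first alternative. In the second one, the proof gives $p'(\theta)<0$, that is,
\begin{equation}\label{slope}
\mu'(s)(\Sl-s)-\mu(s)<0 .
\end{equation}
As functions of $\sigma=\theta-\tau$, the variables of an extremal solve
\begin{equation}\label{back}
\frac{dx}{d\sigma}=\alpha_1(x-y),\qquad
\frac{dy}{d\sigma}=\alpha_2(y-u),\qquad
\frac{dp}{d\sigma}=\alpha_2\left(\frac{e^{-\alpha_1\sigma}}{\mu(s)(\Sl-s)}-h(u)\right),
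\end{equation}
starting from $(\Sl,s,0)$, with $u$ given by \eqref{max}. The difference $y-u$ is a non-decreasing function of $y$ and of $p$, since it equals $\max\{0,y-h^{-1}(p)\}$ for $p>0$ and $0$ for $p\le0$.

\begin{lemma}\label{lem:same}
Under Assumption A1, two extremals from the same state have the same final value.
\end{lemma}

{\em Proof.}
Suppose that $u$ and $\tilde u$ have final values $s<\tilde s$. Then $s<y_0$, so $u$ is not frozen throughout and \eqref{slope} holds. The left side of \eqref{slope} is the derivative of $\mu(s)(\Sl-s)$, and it decreases with $s$. Hence $\mu(\tilde s)(\Sl-\tilde s)<\mu(s)(\Sl-s)$.

Compare the two solutions of \eqref{back} for $0\le\sigma\le m=\min(\theta,\tilde\theta)$. As long as $\tilde y>y$, the inequality $\tilde p\le p$ implies $h(\tilde u)\le h(u)$, and so $d(\tilde p-p)/d\sigma>0$. Therefore $\tilde p\ge p$, and $\tilde y-y$ is non-decreasing. It follows that $\tilde y>y$ on all of $[0,m]$, and the first equation then gives $\tilde x<x$ on $(0,m]$. At $\sigma=m$ we find $y<\tilde y\le y_0$ and $\tilde x<x\le x_0$. But one of the two trajectories is then at $(x_0,y_0)$, a contradiction.\qed

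\begin{proposition}\label{prop:unique}
Under Assumption A1, the optimal control from any state in $\mathcal D\setminus\mathcal T$ is unique, and its trajectory lies in $\mathcal I$ exactly for $t\in[t_2,T)$.
\end{proposition}

{\em Proof.}
By Lemma \ref{lem:same}, two optimal controls solve the same Cauchy problem \eqref{back}, whose right side is locally Lipschitz. One is thus a final portion of the other. As they take the same time, they coincide.

A final portion of an optimal control is optimal. By uniqueness, the state at time $t<T$ is therefore in $\mathcal I$ if and only if the control is frozen on $[t,T]$, which means $t\ge t_2$.\qed

\medskip

This completes the proof of Propositions 4 and 5 of \cite{GRRH}.

\begin{remark}\label{rem:nonmono}
The flow rate really decreases and then increases when the initial pollution is uniform and large enough. Indeed, along the optimal trajectory,
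\[
g(u)-h(u)(y-u)=\ell\,(x-y).
\]
Both sides are Lipschitz and equal $g(s)$ at $\theta$, and both have derivative $-\ell y'$ (on the left, use $h(u)=p$ where $y'\ne0$). If $x_0=y_0$, this gives $y_0=u(0)+\mu(u(0))/\mu'(u(0))$, in agreement with \cite[Remark 2]{GRRH}. So $x_0=y_0\ge\Sl+\mu(\Sl)/\mu'(\Sl)$ implies $u(0)\ge\Sl>u(\theta)$, and by Proposition \ref{prop:main} the control is not monotone.
\end{remark}

For $x>\Sl>y>0$, we define
\[
\rho=\frac{\mu(y)}{\mu'(y)(\Sl-y)},\qquad R=\frac{x-y}{\Sl-y},\qquad F_\rho(r)=\rho\Big(1-\frac1r\Big)-\ln r ,
\]
and we let $\beta$ be the root in $(1,+\infty)$ of $\beta-1-\ln\beta=\alpha_1/\alpha_2$.

\begin{proposition}\label{prop:set}
Under Assumption A1, $\mathcal I$ is the set of states $(x,y)$ with $x>\Sl>y>0$ such that
\[
\rho\le\beta,\qquad\mbox{or}\qquad R\le\rho\ \mbox{ and }\ F_\rho(R)\le\alpha_1/\alpha_2 .
\]
\end{proposition}

{\em Proof.}
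The frozen control reaches the target exactly when $y<\Sl$, and then $s=y$ and $e^{\alpha_1\theta}=R$. If it is optimal, it is an extremal. Conversely, if it is an extremal, Lemma \ref{lem:same} shows that the optimal control has final value $y$, and so is frozen. The condition is therefore $p\le h(y)$ on $[0,\theta]$. From \eqref{def:p},
\[
p=\frac{\alpha_2}{\alpha_1}\,h(y)\,F_\rho(e^{\alpha_1\sigma}),
\]
so we need $F_\rho\le\alpha_1/\alpha_2$ on $[1,R]$. Now $F_\rho$ vanishes at $1$, increases for $r<\rho$ and decreases for $r>\rho$, with $F_\rho(\rho)=\rho-1-\ln\rho$. If $\rho\le\beta$, the condition holds for every $R$. If $\rho>\beta$, it holds exactly when $R\le\rho$ and $F_\rho(R)\le\alpha_1/\alpha_2$.\qed

\begin{remark}\label{rem:error}
This set differs from the one in \cite[Proposition 6]{GRRH}. The adjoint equation used there omits the contribution of the state-dependent bound $S_r\le S_2$, which is active during the frozen phase. For example, take $\mu(S)=S$, $\alpha_1=\alpha_2=\alpha$ and $\Sl=4$. The formula of \cite{GRRH} excludes the state $(6,3)$: in its notation, $\bar S_2=4e/(1+e)<3$ and $\mu(3)f_0(6,3)=\ln3>\mu'(3)$. Proposition \ref{prop:set} includes it, because $\rho=3$ and $2-\ln3<1$.

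This can be confirmed independently. The frozen control takes the time $W(x,y)=\ln R/(\alpha y)$. For $x\ge4$ and $y\le3$ we have $\alpha\,\partial_yW=h(y)F_\rho(R)\le h(y)F_3(3)<h(y)$. Along any admissible trajectory from $(6,3)$, the convexity of $g$ then gives
\[
-\frac{dW}{d\tau}=g(y)+\alpha\,\partial_yW\,(y-u)\le g(y)+h(y)(y-u)\le g(u),
\]
and hence $T\ge W(6,3)$.
\end{remark}

\section{Discussion}

Under Assumption A1, the analysis leads to the following conclusions.

\medskip

\noindent 1. The main theorem rests on \eqref{max} alone. The constant phase comes from $p(\theta)=0$, and the rise before it comes from the single peak of $p$. No Hamiltonian or ratio of adjoint variables is needed, and no case distinction on $\alpha_1$ and $\alpha_2$.

\medskip

\noindent 2. The description is global. The optimal flow rate is continuous, and once it has started to rise it never falls again.

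\medskip

\noindent 3. Since $\rho$ increases with $y$, the condition $\rho\le\beta$ reads $S_2\le\bar S_2$, where $\mu(\bar S_2)=\beta\mu'(\bar S_2)(\Sl-\bar S_2)$. Below this threshold the flow rate should be frozen whatever the value of $S_1$. The threshold equation is the one found in \cite{GRRH}, with a different constant. For equal compartments $\beta\approx3.146$ replaces $e$.

\end{document}
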